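# Exact Coordination With a Known Prior: Zero Correlation-Induced Leakage Under Local Differential Privacy, and a π/2 Threshold for Balanced Binary Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a record with $n$ dependent attributes is perturbed under $\varepsilon$-local differential privacy (LDP), the reports of other attributes can reveal more about an attribute than its own report does. Coordinated perturbation reduces this correlation-induced information leakage (CIL) in experiments. It has not been known how much CIL can be removed, or at what cost.

We show that, for every known prior on finite alphabets, CIL can be made exactly zero. The mechanism satisfies $\varepsilon$-LDP on the whole record and comes from one linear program over the support of the prior. For binary attributes whose values each have probability at least $1/4$, and $\varepsilon\le n$, every report has advantage $\Omega(\varepsilon/n)$. We prove that this is optimal for the least accurate attribute under the worst-case prior. For balanced binary attributes and $\varepsilon\le n$, we also find a sharp threshold. Suppose each attribute may leak $\Gamma$ times the information required by a common accuracy target. The best worst-case advantage is then $\Theta(\varepsilon/n)$ for each fixed $1<\Gamma<\pi/2$, and $\Theta(\min\{\varepsilon,\sqrt\varepsilon\}/\sqrt n)$ for each fixed $\Gamma>\pi/2$.

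**Keywords:** Local differential privacy, Coordinated perturbation, Data minimization, Information theory

## 1 Introduction

Services often request many attributes from a user and need a usable report of each one. **Data minimization** asks that they learn no more than this requires. LDP bounds the disclosure of the whole record, but it does not ensure data minimization, because each report is also evidence about the other attributes.

Jayawardana, Ding, and Thilakarathna [1] separate the information about an attribute into direct information leakage (DIL), which comes from its own report, and CIL, which the other reports add. They pose the problem of maximizing utility subject to LDP and a cap on CIL. Their mechanism, CoP, replaces the cap with a tractable proxy and reduces CIL empirically.

Three natural approaches leave this problem unresolved.

- *Splitting the privacy budget* (SPL) gives each binary report advantage $\Theta(\varepsilon/n)$. However, for identical balanced attributes and $\varepsilon\le1$, its CIL is $\Theta(n)$ times its DIL.
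- *Minimax-optimal LDP mechanisms* [7, 8] are more accurate, but they do not control CIL.
- *Retention–replacement* [2], applied to the whole record, has zero CIL. However, its advantage at $\varepsilon=1$ can be exponentially small in $n$.

We instead design the adversary's posteriors directly. Like [1], we assume that the prior is public. We use the full prior and place no restriction on its dependency structure. Section 3 develops the main tool. Section 4 constructs the mechanism and proves its optimality. Section 5 determines how much additional leakage higher accuracy requires.

Our **contributions** are as follows.

1. For every prior on finite alphabets, we construct an $\varepsilon$-LDP mechanism with **exactly zero CIL**, explicit posteriors, and a report distribution close to the prior (Theorem 4.1).
2. For binary attributes with marginals in $[1/4,3/4]$ and $\varepsilon\le n$, we solve the zero-CIL case of the problem of [1] up to constants. The worst-case optimal advantage of the least accurate attribute is $\Theta(\varepsilon/n)$ (Corollary 4.3).
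3. For balanced binary attributes, a common accuracy target, and $\varepsilon\le n$, we prove a **sharp threshold at $\pi/2$** (Theorem 5.1). In the worst case, allowing 57% more leakage than the target requires gives only the SPL rate. Allowing 58% gives the optimal rate of unrestricted LDP.

## 2 Preliminaries and Problem Statement

### 2.1 Local Differential Privacy

A record is $X=(X_1,\dots,X_n)\in\mathcal X=\prod_k\mathcal X_k$, where $2\le|\mathcal X_k|<\infty$. It has prior $P$, marginals $P_k$, and support $\Omega$. As in [1], the report $Y=(Y_1,\dots,Y_n)$ also lies in $\mathcal X$.

**Definition 2.1 (LDP [7]).** *A mechanism $Q$ is $\varepsilon$-LDP if $Q(y|x)\le e^\varepsilon Q(y|x')$ for all $x,x',y\in\mathcal X$.*

We write $\varepsilon_0=\min\{\varepsilon,1\}$ and $\varepsilon_1=\max\{\varepsilon,1\}$, so that $\varepsilon_0\varepsilon_1=\varepsilon$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

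### 2.2 Measuring Leakage and Utility

Following [1], let
$$\mathrm{DIL}_k=I(X_k;Y_k),\qquad \mathrm{CIL}_k=I(X_k;Y_{-k}\mid Y_k).$$
Their sum is the total leakage $I(X_k;Y)$.

We measure utility by 0–1 accuracy above chance. With $X'\sim P$ independent of $(X,Y)$, the *advantage* is
$$\mathrm{Adv}_k=2\big(\Pr[Y_k=X_k]-\Pr[Y_k=X'_k]\big).$$
Binary attributes take values $\pm1$, in which case $\mathrm{Adv}_k=\mathrm{Cov}(X_k,Y_k)$.

A binary prior is *balanced* if $\mathbb EX_k=0$ for every $k$. For such a prior, put $m_k=\mathbb E[X_k|Y]$. Then
$$\mathrm{Adv}_k\le\mathbb E|m_k|,\qquad I(X_k;Y)=\mathbb E\,R(m_k),\qquad R(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.\tag{1}$$
Here, $R(t)$ equals $\ln2$ minus the binary entropy of $(1+t)/2$. Since $R(1)=\ln2$,
$$t^2/2\le R(t)\le t^2/2+t^4/5\qquad(|t|\le1).\tag{2}$$
By Fano's inequality, advantage $\kappa$ requires $\mathrm{DIL}_k\ge R(\kappa)$. Randomized response attains this bound.

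### 2.3 Threat Model

The adversary knows $P$ and $Q$, observes all of $Y$, and tries to infer individual attributes. Our leakage and utility guarantees assume $X\sim P$. Our LDP guarantees hold for all inputs, even if the prior is wrong.

### 2.4 Problem Statement

**Exact coordination.** Maximize $\min_k\mathrm{Adv}_k$ subject to $\varepsilon$-LDP and $\mathrm{CIL}_k=0$ for all $k$. This is problem (11) of [1] with zero CIL caps, scored by its least accurate attribute.

**Controlled disclosure.** A cap on CIL alone does not penalize DIL beyond what the service needs. Our relaxed problem therefore compares total leakage with the necessary amount.

**Definition 2.2.** *For a balanced prior, a target $\kappa\in[0,1]$ is $(\varepsilon,\Gamma)$-achievable if some $\varepsilon$-LDP mechanism satisfies*
$$\mathrm{Adv}_k\ge\kappa\quad\text{and}\quad\mathrm{DIL}_k+\mathrm{CIL}_k\le\Gamma R(\kappa)\qquad\text{for all }k.$$

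## 3 Analyzing Leakage Through Posteriors

We have $\mathrm{CIL}_k=0$ exactly when the posterior of $X_k$ depends on $y$ only through $y_k$. Following the approach of information design [13, 17], we choose the posteriors first and recover the mechanism from them.

Let $\nu$ be a distribution of reports. Let $r_y:\Omega\to(0,\infty)$ satisfy
$$\mathbb E_{x\sim P}\,r_y(x)=1,\qquad\mathbb E_{y\sim\nu}\,r_y(x)=1,\qquad\max r_y\le e^\varepsilon\min r_y.\tag{3}$$
Define
$$Q(y|x)=\begin{cases}\nu(y)\,r_y(x),&x\in\Omega,\\ \nu(y),&x\notin\Omega.\end{cases}\tag{4}$$
Since $\min r_y\le1\le\max r_y$, this mechanism is $\varepsilon$-LDP. Its report distribution is $\nu$, and its posterior given $y$ is $r_yP$.

Retention–replacement uses the posterior $(1-\lambda)P+\lambda\delta_y$. This has the desired marginals, but the point mass $\delta_y$ can have a very large density relative to $P$. We need a *bounded* substitute for the point mass that acts in the same way on functions of single attributes.

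**Theorem 3.1.** *Let $V\subseteq\mathbb R^\Omega$ be a linear space containing the constants. Let $M>1$ and $\beta>0$. There are a symmetric function $K:\Omega^2\to[0,M]$ and weights $w:\Omega\to[0,1]$ such that*
$$\mathbb E_{x\sim P}\big[(K(x,y)-1)\,v(x)\big]=\beta\,w(y)\,v(y)\qquad(v\in V,\ y\in\Omega),\tag{5}$$
$$\mathbb E_P[1-w]\le\frac{M}{M-1}\cdot\frac{\beta\dim V}{\ln M}.\tag{6}$$

See Appendix A.1 for the proof. The bound (6) does not depend on $|\Omega|$, on the smallest prior probability, or on the conditioning of any covariance matrix.

## 4 Designing a Mechanism With Zero CIL

Let $V$ be the span of the functions $\mathbf 1[x_k=a]$ on $\Omega$. Its dimension is at most
$$D=1+\sum_k(|\mathcal X_k|-1).$$
The mechanism has a calibration tolerance $\eta\in(0,1/2]$ and a signal strength $\lambda$ satisfying
$$0\le\lambda\le\frac\eta{36}\min\Big\{\frac\varepsilon D,\,1\Big\}.\tag{7}$$

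### 4.1 Computing Policy Parameters and Perturbing

**Stage 1 (Kernel construction).** Set
$$M=\max\{3,e^{\min\{\varepsilon,D\}}\},\qquad\beta=\frac{\eta\ln M}{3D}.$$
Find $K$ and $w$ as in Theorem 3.1.

**Stage 2 (Calibration).** Let $G=\{y\in\Omega:w(y)\ge1/2\}$ and $\nu=P(\cdot\mid G)$. For $y\in G$, set
$$f_y(x)=\frac{K(x,y)-1}{w(y)},\qquad\bar f=\mathbb E_{y\sim\nu}f_y,\qquad r_y=1+\frac\lambda\beta(f_y-\bar f).$$

**Perturbation.** A user holding $x$ samples a report from (4).

**Complexity Analysis.** All conditions in Theorem 3.1 are linear in $(K,w)$. Stage 1 is therefore one offline linear program with $O(|\Omega|^2)$ variables and $O(|\Omega|^2+D|\Omega|)$ constraints.

### 4.2 Privacy and Leakage Guarantee

**Theorem 4.1.** *For every prior $P$, every $\varepsilon>0$, and all $\eta,\lambda$ as above, the mechanism is $\varepsilon$-LDP. Its report distribution $\nu$ is within total variation distance $\eta$ of $P$. For all $k$, $a\in\mathcal X_k$, and $y\in G$,*
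$$\Pr[X_k=a\mid Y=y]=P_k(a)+\lambda\big(\mathbf 1[y_k=a]-\nu_k(a)\big).\tag{8}$$
*Consequently, for every $k$,*
$$\mathrm{CIL}_k=0,\qquad\mathrm{Adv}_k=2\lambda\Big(1-\sum_a\nu_k(a)^2\Big).$$

See Appendix A.2 for the proof.

For uniform $t$-ary marginals, $\varepsilon\le n$, and $\eta=1/8$, the largest permitted $\lambda$ gives advantage $\Theta(\varepsilon/(nt))$. This is the order achieved by SPL with generalized randomized response.

Equation (8) also controls the worst-case privacy leakage $L_{X_k}$ of [1]. If $p=\min_aP_k(a)>\lambda$, then $L_{X_k}\le\ln\frac{p+\lambda}{p-\lambda}$, whatever the dependencies are.

### 4.3 Optimality

The next result applies to all mechanisms, including those that treat attributes unequally or use asymmetric channels.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every $n$ and $\varepsilon>0$, there is a binary prior with marginals in $[1/4,3/4]$ under which every $\varepsilon$-LDP mechanism with zero CIL has $\min_k\mathrm{Adv}_k\le C\varepsilon/n$.*

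The proof, in Appendix A.3, connects an attribute to its negation through a sequence of similar attributes. Zero CIL and large advantage would force all of their posterior shifts to have the same sign, which is impossible.

For the matching lower bound, take $\eta=1/8$ in Theorem 4.1. Then $\nu_k(1)\in[1/8,7/8]$, so $\mathrm{Adv}_k\ge7\lambda/16$.

**Corollary 4.3.** *For $0<\varepsilon\le n$,*
$$\inf_P\ \sup_Q\ \min_k\mathrm{Adv}_k=\Theta(\varepsilon/n),$$
*where $P$ ranges over binary priors with marginals in $[1/4,3/4]$, and $Q$ ranges over $\varepsilon$-LDP mechanisms with zero CIL under $P$.*

## 5 The Leakage Required for Higher Accuracy

One might expect the achievable rate to improve gradually as more leakage is allowed. In the worst case, it changes at a single point.

**Theorem 5.1.** *Let $0<\varepsilon\le n$. The positive constants $c_\Gamma$ and $C_\Gamma$ below depend only on $\Gamma$.*

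- *(a) If $\Gamma>1$, then for every balanced prior, every $\kappa\le c_\Gamma\,\varepsilon/n$ is $(\varepsilon,\Gamma)$-achievable.*
- *(b) If $1\le\Gamma<\pi/2$, then for some balanced prior, no $\kappa>C_\Gamma\,\varepsilon/n$ is $(\varepsilon,\Gamma)$-achievable.*
- *(c) If $\Gamma>\pi/2$, then for every balanced prior, every $\kappa\le c_\Gamma\sqrt{\varepsilon\varepsilon_0/n}$ is $(\varepsilon,\Gamma)$-achievable.*
- *(d) Under the uniform prior, every $\varepsilon$-LDP mechanism has $\min_k\mathrm{Adv}_k\le\sqrt{2\varepsilon\varepsilon_0/n}$.*

See Appendix A.4 for the proof. Part (d) is the standard LDP limit (cf. [7, 8]) and shows that (c) is tight.

The theorem determines the least total leakage of the most exposed attribute under the worst balanced prior.

| Target advantage | Least total leakage |
|---|---|
| $\kappa\ll\varepsilon/n$ | $(1+o(1))\,R(\kappa)$ |
| $\varepsilon/n\ll\kappa\ll\sqrt{\varepsilon\varepsilon_0/n}$ | $(\pi/2+o(1))\,R(\kappa)$ |
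| $\kappa>\sqrt{2\varepsilon\varepsilon_0/n}$ | target infeasible |

**Why $\pi/2$ appears.** By (1), accuracy is governed by $\mathbb E|m_k|$, and small leakage is governed by $\mathbb Em_k^2/2$. The relevant ratio is therefore $\mathbb Em_k^2/(\mathbb E|m_k|)^2$. It equals $1$ for a symmetric two-valued posterior mean and $\pi/2$ for a Gaussian one. Part (c) makes all posterior means nearly Gaussian with the same variance, under arbitrary dependencies. Part (b) gives a prior on which no smaller ratio is possible well beyond the SPL rate.

## 6 Discussion and Future Work

**Prior knowledge and scalability.** Exact coordination uses the true joint prior, whereas CoP uses pairwise distributions. The size of our linear program is polynomial in $|\Omega|$, which may be exponential in $n$. Records outside $\Omega$ receive uninformative reports. Guarantees for estimated or succinctly described priors remain open. We have not optimized constants or run experiments.

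**Scope of the lower bounds.** The lower bounds concern worst-case binary priors, and particular priors can allow more. Theorem 4.2 bounds the minimum advantage and makes no claim about the average.

**Scope of the threshold.** Theorem 5.1 compares total leakage with a common target. We do not claim the same threshold for the ratio CIL/DIL when attributes may be disclosed unequally. The endpoint $\Gamma=\pi/2$ and thresholds for larger alphabets are open.

## 7 Related Work

### 7.1 Local Privacy for Correlated Attributes

The closest work is [1], from which we take DIL, CIL, and the design problem. Related studies quantify the worst-case leakage of attribute-wise perturbation [4, 11, 12]. Aliakbarpour et al. [3] combine record-level LDP with Bayesian guarantees for individual coordinates, using bounds on the dependence between coordinates. Stadler et al. [20] prove limits on hiding every function of a record, whereas we control a specified list of attributes. The optimal rates of unrestricted LDP are studied in [7, 8].

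### 7.2 Related Techniques

The proof of Theorem 3.1 adapts the integration by parts that gives linear posterior means for conjugate priors [6] and linear eigenfunctions for the associated Gibbs samplers [5]. We truncate the likelihood and normalize it in the spirit of Sinkhorn scaling [19], which yields a bounded kernel for an arbitrary prescribed prior. The bound (6) plays a role similar to the bound on the sum of Lewis weights [15].

The mechanism for Theorem 5.1(c) is a clipped, discrete form of Eldan's stochastic localization [9]. It uses a regularized version of Maronna's scatter estimator [16].

The Gaussian ratio $\pi/2$ is familiar from the little Grothendieck theorem [18]. Its reciprocal also appears as a computational approximation ratio in LDP channel design [21].

**Summary and Gap.** To our knowledge, earlier work gives neither zero CIL at the SPL rate under arbitrary dependencies nor matching bounds on the cost of controlling it.

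## 8 Conclusion

With a known prior, coordination can remove CIL completely. For binary attributes with marginals in $[1/4,3/4]$ and $\varepsilon\le n$, it retains the accuracy of budget splitting up to a constant, and this is optimal for the least accurate attribute in the worst case. For balanced attributes and a common target, substantially higher accuracy costs a worst-case factor of $\pi/2$ in total leakage. Any fixed larger factor suffices to reach the optimal LDP rate.

## A Proof of Theorems

### A.1 Proof of Theorem 3.1

Define
$$g(t)=\min\{e^t,M\},\qquad\psi(t)=\int_0^t(g(s)-1)\,ds,\qquad F(u)=\exp\Big(-\frac1\beta\,\mathbb E_{x\sim P}\,\psi(u(x))\Big)$$
for $u\in\mathbb R^\Omega$. The function $\psi$ is continuously differentiable, has bounded derivative, and grows linearly in both directions. Hence $F$ and its gradient decay exponentially in $|u|$. This justifies the differentiations and integrations by parts below.

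**Normalization.** Let $\Phi(a)=\int_VF(a+h)\,dh$, with Lebesgue measure on $V$. This function is positive, continuously differentiable, and invariant under translation by $V$. It tends to zero as $\operatorname{dist}(a,V)\to\infty$. It therefore attains its maximum at some $a$.

Let $U$ be a random element of $a+V$ with density $F/\Phi(a)$. For each $x\in\Omega$,
$$0=\frac{\partial\Phi}{\partial a(x)}=-\frac{P(x)}\beta\,\Phi(a)\,\mathbb E[g(U(x))-1].$$
Thus
$$\mathbb E\,g(U(x))=1\qquad(x\in\Omega).\tag{9}$$

Since $V$ contains the constants, each $U(y)$ has a density. We can therefore define
$$K(x,y)=\mathbb E\big[g(U(x))\,g(U(y))\big],\qquad w(y)=\mathbb E\,g'(U(y)).$$
The function $K$ is symmetric. By (9), $0\le K\le M$ and
$$w(y)=1-M\Pr[U(y)\ge\ln M]\in[0,1].\tag{10}$$

**Proof of (5).** Write $\langle f,v\rangle_P=\mathbb E_P[fv]$. For a Lipschitz function $\theta$ on $a+V$ and $v\in V$, integration by parts gives
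$$\beta\,\mathbb E[\partial_v\theta(U)]=\mathbb E\big[\theta(U)\,\langle g(U)-1,v\rangle_P\big].\tag{11}$$
Take $\theta(u)=g(u(y))$. The left side is $\beta w(y)v(y)$. By (9), the right side is $\langle K(\cdot,y)-1,v\rangle_P$.

**Proof of (6).** Let $(v_i)$ be a basis of $V$ that is orthonormal for $\langle\cdot,\cdot\rangle_P$. Apply (11) with $\theta(u)=\langle u-a,v_i\rangle_P$ and $v=v_i$, and sum over $i$. Using (9),
$$\beta\dim V=\mathbb E\langle g(U)-1,U-a\rangle_P=\mathbb E\langle g(U)-1,U\rangle_P.$$
The function $t(g(t)-1)$ is nonnegative, and it is at least $(M-1)\ln M$ when $t\ge\ln M$. By (10),
$$\beta\dim V\ge\frac{(M-1)\ln M}M\,\mathbb E_P[1-w].\qquad\square$$

### A.2 Proof of Theorem 4.1

Replacing $\varepsilon$ by $\min\{\varepsilon,D\}$, we may assume $\varepsilon\le D$. Since $D\ge2$, we have $\ln M\le D$ and $\beta\le1/6$.

**Report distribution.** Since $M\ge3$, (6) gives $\mathbb E_P[1-w]\le\eta/2$. By Markov's inequality, $P(G)\ge1-\eta$. Hence $\nu$ is within total variation distance $\eta$ of $P$, and $\nu\le2P$.

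**Posteriors.** By (5), $\mathbb E_P[f_yv]=\beta v(y)$ for $v\in V$ and $y\in G$. Therefore
$$\mathbb E_P[r_yv]=\mathbb E_Pv+\lambda\big(v(y)-\mathbb E_\nu v\big).\tag{12}$$
Taking $v=1$ gives the first condition in (3). The second holds by the definition of $\bar f$.

**Privacy.** For $y\in G$, we have $-2\le f_y\le2(M-1)$ and $f_y(x)\le2K(x,y)-1$. By the symmetry of $K$ and (5) with $v=1$,
$$-2\le\bar f(x)\le4\,\mathbb E_{y\sim P}K(x,y)-1\le4(1+\beta)-1<4.$$
Put $s=\lambda/\beta$. Then
$$1-6s\le r_y\le1+2Ms,\qquad s\le\frac\varepsilon{12\ln M}\le\frac1{12}.$$
In particular, $r_y>0$. There are two cases.

- If $\varepsilon\ge\ln3$, then $\max r_y/\min r_y\le2+M/3\le M=e^\varepsilon$.
- If $\varepsilon<\ln3$, then $M=3$. By concavity of $\tanh$ on $[0,\infty)$, $6s\le\varepsilon/(2\ln3)\le\tanh(\varepsilon/2)$. The ratio is therefore at most $(1+6s)/(1-6s)\le e^\varepsilon$.

Thus (3) holds. Taking $v=\mathbf 1[x_k=a]$ in (12) gives (8), and hence zero CIL. Setting $a=y_k$ in (8) and averaging over $y\sim\nu$ gives the advantage. $\square$

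### A.3 Proof of Theorem 4.2

**Intermediate results.** Call a distribution $q$ on $\Omega$ *$\varepsilon$-close* to $P$ if $\max(q/P)\le e^\varepsilon\min(q/P)$. Every posterior of an $\varepsilon$-LDP mechanism is $\varepsilon$-close to the prior.

**Lemma A.1.** *If $q$ is $\varepsilon$-close to $P$, then $q=(1-\varepsilon_0)P+\varepsilon_0q'$ for some distribution $q'$. If $P$ is uniform on $\{\pm1\}^r$, then the mean $z$ of $q$ satisfies $\|z\|_\infty\le\varepsilon_0$ and $|z|^2\le2\varepsilon\varepsilon_0$.*

*Proof.* We have $q\ge e^{-\varepsilon}P\ge(1-\varepsilon_0)P$. This gives the decomposition and the bound on $\|z\|_\infty$. Next,
$$\mathrm{KL}(q\|P)\le(\mathbb E_q-\mathbb E_P)\ln\frac qP=\varepsilon_0(\mathbb E_{q'}-\mathbb E_P)\ln\frac qP\le\varepsilon\varepsilon_0.$$
For uniform $P$, subadditivity of entropy gives $\mathrm{KL}(q\|P)\ge\sum_iR(z_i)\ge|z|^2/2$. $\square$

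In particular, every binary attribute satisfies
$$\mathrm{Adv}_k\le\mathbb E\big|\mathbb E[X_k|Y]-\mathbb EX_k\big|\le2\varepsilon_0.\tag{13}$$

In both of our hard priors, $X$ is a function of a uniform pair $(B,Z)\in[N]\times\{\pm1\}^r$. For a report $y$ of positive probability, define
$$p_b=\Pr[B=b\mid y]-1/N,\qquad z_b=\mathbb E[Z\mid B=b,\,y],\qquad\delta=\varepsilon_0/N.$$
The mechanism is also $\varepsilon$-LDP as a function of $(B,Z)$. Applying Lemma A.1 to $B$, and to $Z$ given $B=b$, we obtain
$$p_b\ge-\delta,\qquad\|z_b\|_\infty\le\varepsilon_0,\qquad|z_b|^2\le2\varepsilon\varepsilon_0.\tag{14}$$

**Proof of Theorem 4.2.** Let $r=\lceil600\varepsilon_1\rceil$. If $n<4(r+1)$, then $\varepsilon_0=O(\varepsilon/n)$, and (13) suffices. Otherwise, let $N\ge4$ be the largest even integer with $N(r+1)\le n$. Then $\delta=O(\varepsilon/n)$.

*The prior.* Start with $S_0=\{1,\dots,N/2\}$. Alternately add an element of $[N]\setminus S_0$ and remove an element of $S_0$, until reaching $S_N=[N]\setminus S_0$. Let $b_j$ be the element changed at step $j$. Define
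$$T_j=2\cdot\mathbf 1[B\in S_j]-1,\qquad W_{j,i}=\frac{T_{j-1}+T_j}2+Z_i\,\mathbf 1[B=b_j].$$
The attributes are $T_0,\dots,T_{N-1}$ and $W_{j,i}$ for $j\in[N]$, $i\in[r]$. Add copies of $T_0$ to reach $n$ attributes. Each attribute takes values $\pm1$ and equals $1$ with probability in $[1/2,1/2+1/N]$.

Suppose a mechanism has zero CIL and all advantages are at least $20\delta$. Define the *shift* of an attribute to be its posterior mean minus its prior mean. Each shift has mean zero and is a function of one binary report. By (13), its expected absolute value is at least $20\delta$. It therefore takes exactly one positive and one negative value. The same holds for $T_N=-T_0$.

*Consecutive shifts have the same sign.* Fix $j$ and put $b=b_j$. Among $T_{j-1}$ and $T_j$, let $u$ be the shift for the smaller set and $v$ the shift for the larger set. Then $v-u=2p_b\ge-2\delta$. Since $v-u$ has mean zero, $\mathbb E|v-u|\le4\delta$.

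Write the values of $u$ as $u_+,-u_-$, and those of $v$ as $v_+,-v_-$. We have
$$\mathbb E|u|=2u_+\Pr[u>0]=2u_-\Pr[u<0],\tag{15}$$
and likewise for $v$. Hence $u_\pm,v_\pm\ge10\delta$, and $u>0$ implies $v>0$.

Choose a report $y_1$ with $u>0$ and a report $y_3$ with $v<0$. Both shifts are positive at $y_1$, and both are negative at $y_3$. At $y_1$ we obtain $v_+\ge u_+-2\delta\ge0.8u_+$. Also, $\mathbb E|v|\le1.2\,\mathbb E|u|$ and $\Pr[v>0]\ge\Pr[u>0]$, so (15) gives $v_+\le1.2u_+$. Symmetrically, $0.8v_-\le u_-\le1.2v_-$.

Suppose some report $y_2$ has $u<0<v$. Put $s=u_++v_-\ge20\delta$. At $y_1,y_2,y_3$, the midpoint $(u+v)/2$ is within $0.1s$ of, respectively,
$$u_+,\qquad(u_+-v_-)/2,\qquad-v_-.\tag{16}$$
These numbers are spaced $s/2$ apart. At all three reports, $p_b=(v-u)/2\le0.6s$.

By (14), some $i\in[r]$ satisfies
$$\sum_{l=1}^3z_{b,i}(y_l)^2\le\frac{6\varepsilon\varepsilon_0}r\le\frac{\varepsilon_0^2}{100}.$$
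The shift of $W_{j,i}$ is $(u+v)/2+(p_b+1/N)z_{b,i}$. At each of the three reports, the second term has absolute value at most $0.06s+\delta/10\le0.065s$. The shift is thus within $0.165s<s/4$ of the corresponding number in (16). It takes three distinct values, which is a contradiction.

Therefore the shifts of $T_0,\dots,T_N$ have the same nonzero sign at every report. This contradicts $T_N=-T_0$. Hence $\min_k\mathrm{Adv}_k<20\delta=O(\varepsilon/n)$. $\square$

### A.4 Proof of Theorem 5.1

We write $c_0=\sqrt{2/\pi}$ and use three standard facts.

- **(F1) Gaussian Poincaré inequality.** If $\phi:\mathbb R^n\to\mathbb R$ is Lipschitz and $\xi\sim\mathcal N(0,I)$, then $\operatorname{Var}\phi(\xi)\le\mathbb E|\nabla\phi(\xi)|^2$.
- **(F2) Mean central limit theorem [10].** For independent uniform signs $s_b$ and $w\ne0$, the Wasserstein-1 distance between $\sum_bs_bw_b$ and $\mathcal N(0,|w|^2)$ is at most $\sum_b|w_b|^3/|w|^2\le\|w\|_\infty$.
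- **(F3) Symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12].** Let $\xi_1,\dots,\xi_J\in\mathbb R^d$ be i.i.d. with $\mathbb E\,\xi_1\xi_1^T=I$. If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then, with independent uniform signs $s_j$,
$$\mathbb E\sup_{|\theta|=1}\Big|\frac1J\sum_j\phi(\langle\xi_j,\theta\rangle)-\mathbb E\phi(\langle\xi_1,\theta\rangle)\Big|\le4L\,\mathbb E\Big|\frac1J\sum_js_j\xi_j\Big|\le4L\sqrt{d/J}.$$

#### Parts (a) and (d)

For (a), choose $\eta<1/2$ so small that $(1+2\eta^2)(1-4\eta^2)^{-2}\le\Gamma$. Put $\lambda=\kappa/(1-4\eta^2)$. Since $D=n+1$, condition (7) holds with $c_\Gamma=\eta(1-4\eta^2)/72$.

By Theorem 4.1, $m_k=\lambda(Y_k-\mathbb EY_k)$ and $|\mathbb EY_k|\le2\eta$. Hence $\mathrm{Adv}_k=\lambda\operatorname{Var}Y_k\ge\kappa$. Since $|m_k|\le2\lambda\le2\eta$, (1) and (2) give
$$I(X_k;Y)\le\frac{\lambda^2}2(1+2\eta^2)\le\Gamma R(\kappa).$$

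For (d), Lemma A.1 gives $\sum_k\mathrm{Adv}_k^2\le\mathbb E\sum_km_k^2\le2\varepsilon\varepsilon_0$. $\square$

#### Part (b)

Choose $\gamma\in(0,1/4]$ so small that
$$\tau:=(c_0+6\sqrt\gamma)\sqrt{\frac{\Gamma(1+2\gamma)}{1-\gamma}}<1.$$
This is possible because $\Gamma<\pi/2$.

**Intermediate results.** For even $N$, generate a random *pattern* $(a,c)\in\mathbb R^N\times\mathbb R^N$ as follows. Take a uniform perfect matching of $[N]$, and mark each pair independently with probability $\gamma$. Independently, draw uniform signs $s_1,\dots,s_N$.

- On a marked pair, set $c=0$ and let $a$ equal $(1,-1)$ or $(-1,1)$, uniformly and independently.
- On an unmarked pair, set $a=0$ and $c_b=s_b$.

Thus $\sum_ba_b=0$ and $|a_b|+|c_b|=1$ for every $b$.

For $p,v\in\mathbb R^N$ with $\sum_bp_b=0$, define $\ell(p,v)=\langle a,p\rangle+\langle c,v\rangle$. A uniform pair of distinct indices has $\mathbb E(p_b-p_{b'})^2=2|p|^2/(N-1)$. Hence
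$$\|(p,v)\|^2:=\mathbb E\,\ell(p,v)^2=\frac{\gamma N}{N-1}|p|^2+(1-\gamma)|v|^2.\tag{17}$$

**Lemma A.2.** *For all such $(p,w)$, we have $\mathbb E|\ell(p,w)|\le(c_0+2\sqrt\gamma)\,\|(p,w)\|+\|w\|_\infty$.*

*Proof.* Replacing $\langle c,w\rangle$ by $\langle s,w\rangle$ changes $\ell$ in $L^2$ by $\sqrt\gamma\,|w|\le1.2\sqrt\gamma\,\|(p,w)\|$. The new term is independent of $a$. By (F2), replacing it by an independent $\mathcal N(0,|w|^2)$ variable changes the expected absolute value by at most $\|w\|_\infty$. Call the resulting variable $S$.

Condition on the matching, and write $d_e=p_b-p_{b'}$ for each pair $e=\{b,b'\}$. For $0\le x\le2\gamma$ we have $1-x\ge e^{-x/(1-2\gamma)}$. Therefore
$$\mathbb E\cos(tS)=e^{-t^2|w|^2/2}\prod_e\big(1-\gamma(1-\cos td_e)\big)\ge e^{-t^2\omega^2/2},\qquad\omega^2=|w|^2+\frac{\gamma\sum_ed_e^2}{1-2\gamma}.$$
The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ now bounds the conditional mean of $|S|$ by $c_0\omega$. Averaging over the matching with Jensen's inequality,
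$$\mathbb E|S|\le c_0(1-2\gamma)^{-1/2}\|(p,w)\|\le(c_0+0.8\sqrt\gamma)\|(p,w)\|.$$
Adding the two replacement errors proves the lemma. $\square$

**Lemma A.3.** *There is an integer $A=A(\gamma)$ with the following property. For every even $N$, there are $J=AN$ patterns whose linear forms $\ell_j$ satisfy, for all $(p,v)$ with $\sum_bp_b=0$,*
$$\frac1J\sum_j|\ell_j(p,v)|\le\mathbb E|\ell(p,v)|+\gamma\|(p,v)\|,\qquad\frac1J\sum_j\ell_j(p,v)^2\ge(1-\gamma)\|(p,v)\|^2.$$

*Proof.* By homogeneity, assume $\|(p,v)\|=1$. Given the matching and the marks, $\ell$ is a weighted sum of independent signs with variance at most $2|p|^2+|v|^2\le2/\gamma$. Its conditional fourth moment is at most three times the square of this variance, so $\mathbb E\ell^4\le6/\gamma$. With $T^2=12/\gamma^2$, it follows that $\mathbb E\min\{\ell^2,T^2\}\ge1-\gamma/2$.

Sample $J$ patterns independently. Apply (F3), in an orthonormal basis for (17), to the functions $|t|$ and $\min\{t^2,T^2\}$. The expected sum of the two uniform deviations is at most $(4+8T)\sqrt{2/A}$. For large $A$, this is at most $\gamma/2$. Some sample then has both deviations at most $\gamma/2$, which proves the claim. $\square$

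**The prior.** Let $r=\lceil2\varepsilon_1/\gamma^2\rceil$. If $n<2Ar$, then (13) suffices. Otherwise, let $N$ be the largest even integer with $ANr\le n$. Then $\delta=O_\Gamma(\varepsilon/n)$. Using the patterns $(a^j,c^j)$ of Lemma A.3, define
$$X_{j,i}=a^j_B+c^j_BZ_i\qquad(j\in[J],\ i\in[r]).$$
These attributes take values $\pm1$ and are exactly balanced. Add copies to reach $n$ attributes. The averages below exclude these copies.

**Analysis of one posterior.** Fix a report of any $\varepsilon$-LDP mechanism, and use the notation of (14). The posterior means are $m_{j,i}=\ell_j(p,v_i)$, where
$$v_i=w_i+e_i,\qquad(w_i)_b=z_{b,i}/N,\qquad(e_i)_b=p_bz_{b,i}.$$
Put $\sigma_i=\|(p,v_i)\|$ and $\sigma^2=\operatorname{avg}_i\sigma_i^2$. By (14), $|z_b|^2/r\le\gamma^2$. By (17), $\sigma^2\ge\gamma|p|^2$. Consequently,
$$\|w_i\|_\infty\le\delta,\qquad\operatorname{avg}_i|e_i|^2\le\gamma^2|p|^2\le\gamma\sigma^2.$$
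Taking the expectation over a random pattern, Lemma A.2 and the triangle inequality give
$$\mathbb E|\ell(p,v_i)|\le(c_0+2\sqrt\gamma)(\sigma_i+|e_i|)+\delta+|e_i|\le(c_0+2\sqrt\gamma)\sigma_i+3|e_i|+\delta.$$
Averaging over $i$ and applying Lemma A.3,
$$\operatorname{avg}_{j,i}|m_{j,i}|\le(c_0+6\sqrt\gamma)\sigma+\delta,\qquad\operatorname{avg}_{j,i}m_{j,i}^2\ge(1-\gamma)\sigma^2.\tag{18}$$
Moreover, $|p|^2\le\sum_b(p_b+1/N)^2\le1$, so $\sigma^2\le2\gamma+\gamma^2$. Lemma A.3 therefore also gives
$$\operatorname{avg}_{j,i}|m_{j,i}|\le(1+\gamma)\sigma\le2\sqrt\gamma.\tag{19}$$

**Averaging over reports.** Suppose the mechanism achieves $\kappa$ in the sense of Definition 2.2. By (1) and (19), $\kappa\le2\sqrt\gamma$. By (1), (2), and the second inequality in (18),
$$(1-\gamma)\,\mathbb E\sigma^2\le2\Gamma R(\kappa)\le\Gamma(1+2\gamma)\kappa^2.$$
The first inequality in (18) then yields
$$\kappa\le(c_0+6\sqrt\gamma)\sqrt{\mathbb E\sigma^2}+\delta\le\tau\kappa+\delta.$$
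Thus $\kappa\le\delta/(1-\tau)=O_\Gamma(\varepsilon/n)$. $\square$

#### Part (c)

Choose $\eta\in(0,c_0/9)$ with $(1+140\eta^2)(c_0-9\eta)^{-2}\le\Gamma$, and put $a=\eta/n$.

**Lemma A.4.** *Let $\mu$ be a distribution on $\{\pm1\}^n$ with mean $m$, and write $\tilde x=x-m$. There is a map $u:\{\pm1\}^n\to\mathbb R^n$ such that $|u|\le1$, $\mathbb E_\mu[uu^T]\preceq aI$, and the vectors $b_k=\mathbb E_\mu[u\,\tilde x_k]$ satisfy*
$$\sqrt a\,(1-m_k^2-5\eta)\le|b_k|\le\sqrt a.$$

*Proof.* Let $\rho(t)=t$ on $[0,1]$ and $\rho(t)=1+\ln t$ for $t>1$. Maximize
$$a\ln\det H-\mathbb E_\mu\,\rho(\tilde x^TH\tilde x)-\eta\operatorname{tr}H$$
over positive definite matrices $H$. The objective tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$, so a maximizer exists. With $s(x)=\rho'(\tilde x^TH\tilde x)^{1/2}\in(0,1]$, it satisfies
$$aH^{-1}=\mathbb E_\mu[s^2\tilde x\tilde x^T]+\eta I.\tag{20}$$

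Set $u=sH^{1/2}\tilde x$. Then $|u|\le1$ and $\mathbb E_\mu[uu^T]=aI-\eta H\preceq aI$. By Cauchy–Schwarz, every function $h$ satisfies
$$|\mathbb E_\mu[uh]|^2\le a\,\mathbb E_\mu h^2.\tag{21}$$
This gives $|b_k|\le\sqrt a$.

If $s(x)<1$, then $|u(x)|=1$. Hence $\mu(s<1)\le\mathbb E_\mu|u|^2\le an=\eta$. With $\mathbf e_k$ the $k$th coordinate vector,
$$\langle b_k,H^{-1/2}\mathbf e_k\rangle=\mathbb E_\mu[s\tilde x_k^2]\ge1-m_k^2-4\eta.$$
By (20), $|H^{-1/2}\mathbf e_k|^2\le(1+\eta)/a$. Cauchy–Schwarz now gives the lower bound. $\square$

The maximizers form a nonempty compact set that depends upper hemicontinuously on $\mu$. We fix a Borel choice of $H$, and hence of $u$.

**The mechanism.** Let $0\le\alpha\le\eta\varepsilon_0/5$, and let $\operatorname{clip}$ denote projection onto $[-1/\eta,1/\eta]$. The user runs $J=\lfloor\varepsilon_1\rfloor$ rounds locally.

In each round, let $\mu$ be the posterior of $X$ given the earlier rounds, starting from $P$. Take $u$ from Lemma A.4. On input $x$, draw $\xi\in\mathbb R^n$ with density
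$$1+\alpha\Big(\operatorname{clip}\langle\xi,u(x)\rangle-\mathbb E_\mu\operatorname{clip}\langle\xi,u\rangle\Big)\tag{22}$$
relative to $\mathcal N(0,I)$. After the last round, report the sign of each posterior mean, breaking ties arbitrarily.

The perturbation in (22) is odd in $\xi$. Its absolute value is at most $0.4\varepsilon_0\le\tanh(\varepsilon_0/2)$. Thus (22) is a probability density, and each round is $\varepsilon_0$-LDP. Since $J\varepsilon_0\le\varepsilon$, composition and post-processing show that the mechanism is $\varepsilon$-LDP.

**One round.** Given the earlier rounds, $\xi$ is exactly standard Gaussian, because (22) averages to $1$ under $\mu$. The posterior mean of $X_k$ changes by $\alpha\phi_k(\xi)$, where
$$\phi_k(\xi)=\mathbb E_\mu\big[\tilde x_k\operatorname{clip}\langle\xi,u\rangle\big].$$
This function is odd and Lipschitz, with $\nabla\phi_k=\mathbb E_\mu\big[u\,\tilde x_k\,\mathbf 1[|\langle\xi,u\rangle|\le1/\eta]\big]$ almost everywhere. By (F1), (21), and Chebyshev's inequality,
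$$\mathbb E\phi_k^2\le a,\qquad\mathbb E\big(\phi_k-\langle\xi,b_k\rangle\big)^2\le a\,\mathbb E_\mu\Big[\tilde x_k^2\,\Pr_\xi\big(|\langle\xi,u\rangle|>1/\eta\big)\Big]\le a\eta^2.$$
Let $\zeta_k=\langle\xi,b_k/|b_k|\rangle$, using any fixed unit vector if $b_k=0$. Given the earlier rounds, $\zeta_k$ is standard normal. By Lemma A.4, the error $\phi_k/\sqrt a-\zeta_k$ has conditional mean zero and conditional $L^2$ norm at most $m_k^2+6\eta$.

**All rounds.** Put $\sigma^2=J\alpha^2a$. Since $J\ge\varepsilon_1/2$, the choice of $\alpha$ can realize any
$$0\le\sigma\le\frac{\eta^{3/2}}8\sqrt{\frac{\varepsilon\varepsilon_0}n}.\tag{23}$$
Every such $\sigma$ is at most $\eta$, because $\varepsilon\le n$.

The posterior mean of $X_k$ is a martingale that starts at zero. Its second moment is at most $\sigma^2$ at every round, and so is its fourth moment. Write its final value as
$$\hat m_k=S_k+E_k,$$
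where $S_k$ is the sum of the terms $\alpha\sqrt a\,\zeta_k$. Each of these terms is Gaussian and independent of the earlier rounds, so $S_k\sim\mathcal N(0,\sigma^2)$. The errors are martingale differences, so
$$\mathbb EE_k^2\le\sigma^2(2\sigma^2+72\eta^2)\le74\eta^2\sigma^2.$$
Since $Y_k=\operatorname{sign}\hat m_k$,
$$\mathrm{Adv}_k=\mathbb E|\hat m_k|\ge(c_0-9\eta)\sigma.$$

If $|\hat m_k|\le2|S_k|$, then $\hat m_k^4\le16S_k^4$. Otherwise, $\hat m_k^4\le\hat m_k^2\le4E_k^2$. Hence
$$\mathbb E\hat m_k^4\le48\sigma^4+296\eta^2\sigma^2\le344\eta^2\sigma^2.$$
By data processing and (2),
$$I(X_k;Y)\le\mathbb E\,R(\hat m_k)\le\frac{\sigma^2}2(1+140\eta^2).$$

Finally, set $c_\Gamma=(c_0-9\eta)\eta^{3/2}/8$ and $\sigma=\kappa/(c_0-9\eta)$. Then (23) holds, $\mathrm{Adv}_k\ge\kappa$, and $I(X_k;Y)\le\Gamma\kappa^2/2\le\Gamma R(\kappa)$ for every $k$. $\square$
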